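# The distance to independence determines the error of factored filtering for Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Wang and Wolfer filter a noisily observed Glauber chain on $\{-1,+1\}^d$ by replacing its transition matrix with the closest product chain. Their experiments suggest that the distance to independence $\mathbb I$ is a proxy for the resulting error. We determine the relation between the two. On any graph of bounded degree, at any temperature, and uniformly in time after a logarithmic burn-in, the Kullback–Leibler error of the joint filtering distribution is $(\Psi_\varepsilon(\mathbb I)+o(1))(\ln d)/K$. Here $K$ is the divergence between the two output laws of the observation channel, and $\Psi_\varepsilon$ is an increasing function that depends only on the noise level $\varepsilon$. The total variation error tends to one. No distribution that factorizes over fixed blocks of size $o(d)$ improves the leading term. By factorizing over time as well as over sites, we obtain a sampler that costs $O(d\ln d)$ operations and has error $O(\sqrt{\ln d}\,\ln\ln d)$.

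**Keywords.** Markov chains, distance to independence, filtering, Glauber dynamics, Poisson approximation, permanents

**MSC codes.** 60G35, 60J10, 62M05, 82C20, 94A17

## 1. Introduction

Consider a spin that changes sign with probability of order $1/d$ per step, and suppose that after each step we read it with error probability $\varepsilon\in(0,1/2)$. Each reading supplies on average
$$K:=(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}$$
nats of evidence. It is classical that a change of sign is noticed after about $(\ln d)/K$ steps [7, 9]. See [11] for the entropy rate in the same regime.

In the multivariate setting there are $d$ such spins. They evolve under a transition matrix $P$, for instance the random-scan Glauber dynamics of an Ising model. The exact filter $\pi_t$, which is the law of the current state given the observations so far, has $2^d$ entries. Write $D$ for the Kullback–Leibler (KL) divergence. Choi, Wang and Wolfer [4] define the distance to independence of $P$ with respect to a distribution $q$ as
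$$\mathbb I^q(P):=\min_{L_1,\dots,L_d}\sum_x q(x)\,D\big(P(x,\cdot)\,\|\,(\otimes_{i}L_i)(x,\cdot)\big),$$
where the $L_i$ are one-site transition matrices, and they identify the minimizer. In [4, Section 4] they use this minimizer in the prediction step, which gives a product filter $q_t$ costing $O(d)$ per step. For $d=16$ they report a correlation of about $0.5$ between its error and $\mathbb I^{q_t}(P)$.

Is the error in fact a function of the distance to independence, and how does it depend on $d$? The projection loses an amount of order one at every step, and the chain needs at least of order $d$ steps to forget. Any order between $1$ and $d$ is therefore conceivable. We prove in Theorem 4.5 that
$$D(\pi_t\|q_t)=\frac{\ln d}{K}\Big(\Psi_\varepsilon\big(\mathbb I^{q_t}(P)\big)+o(1)\Big),\tag{1.1}$$
where $o(1)$ is meant in $L^1$, uniformly in $t\ge C\ln d$. The function $\Psi_\varepsilon$ is defined through the growth rate of a random permanent. It is strictly increasing on $[0,1]$, it is comparable to the identity there, and it tends to the identity as $\varepsilon\to0$. The graph, the temperature and the initial law enter (1.1) only through $\mathbb I^{q_t}(P)$.

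We give two applications. Theorem 5.1 shows that $q_t$ is optimal to leading order among all distributions that factorize over fixed blocks of size $o(d)$, however they are computed. Theorem 5.3 gives a sampler of nearly linear cost whose error is of smaller order.

The filter $q_t$ is a close relative of the algorithms of Boyen and Koller [3] and Murphy and Weiss [10], and it is the block filter of Rebeschini and van Handel [12] with singleton blocks. The KL bound in [3] divides a one-step error by a mixing rate, and here the one-site mixing rates are at most $2/d$. The dimension-free bounds in [12, 13, 14] concern local marginals, and they assume weak interactions and conditionally independent updates. In contrast, (1.1) concerns the joint law, holds at every temperature and has a sharp constant. We know of no earlier result that gives even the order of the error in this model.

Our bounds on $\Psi_\varepsilon$ adapt ideas from entropic Poisson approximation [6, 8, 15]. Permanents also serve as likelihood ratios of unlabelled samples in [5].

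### 1.1. Motivating example: infinite temperature

We give a heuristic for (1.1) when the spins do not interact. At each step, with probability $p=1/2$, one uniformly chosen spin flips. The closest product chain instead flips an approximately Poisson number of spins. Hence the distance to independence is close to
$$\iota(p):=D(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Poisson}(p))=p+(1-p)\ln(1-p).$$
Flips older than $(\ln d)/K$ have been detected by both filters. About younger flips the observations say almost nothing, so each filter keeps its own prior. Each of the last $(\ln d)/K$ steps should thus contribute up to $\iota(p)$. The true contribution may be smaller, because the current state records which spins have flipped but not when, and the times must be read from the noisy observations. The function $\Psi_\varepsilon$ accounts for this loss.

### 1.2. Organization of the paper

Section 2 fixes the setting and constructs $\Psi_\varepsilon$. Section 3 compares random-scan and Poisson updates over a short window with frozen rates. Section 4 reduces the filtering problem to this comparison and proves (1.1). Section 5 contains the two applications.

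## 2. Single-site dynamics and the function $\Psi_\varepsilon$

### 2.1. Setting and notation

We write $[n]:=\{1,\dots,n\}$. As in [4], $q^{(i)}$ and $q^{(S)}$ denote marginals of $q$.

**Definition 2.1 (The model and the two filters).** Fix a graph on $[d]$ with degrees at most $\Delta$ and neighbourhoods $\mathcal N(i)$, and fix $\eta\in(0,1/2]$. Let $c_i:\{-1,+1\}^d\to[\eta,1-\eta]$ depend only on the spins in $\mathcal N(i)\cup\{i\}$, and put $p(x):=d^{-1}\sum_i c_i(x)$. From state $x$, the chain $P$ flips spin $i$ with probability $c_i(x)/d$, and it stays put with probability $1-p(x)$.

Let $(X_t)$ follow $P$ from any initial law. Let $Y_t^i=-X_t^i$ with probability $\varepsilon$ and $Y^i_t=X^i_t$ otherwise, independently over $(i,t)$. The exact filter is $\pi_t:=\mathbb P(X_t\in\cdot\mid Y_{\le t})$. The factored filter starts from any positive product law $q_0$. It obtains $q_{t+1}$ by applying $\otimes_iP^{(i)}_{q_t}$ to $q_t$ and then Bayes' rule for $Y_{t+1}$, where
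$$P^{(i)}_q(z,-z):=d^{-1}\,\mathbb E_{x\sim q}[c_i(x)\mid x^i=z].$$

By [4, Section 2.1], $\otimes_iP^{(i)}_q$ attains the minimum in $\mathbb I^q(P)$. The Ising dynamics of [4] has $c_i(x)=(1+\exp(2\beta x^i\sum_{j\in\mathcal N(i)}x^j))^{-1}$, so it is covered for every inverse temperature $\beta$.

Throughout, $d$ is large. The constants $C$ and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $(\varepsilon,\eta,\Delta)$. Put
$$b:=\ln\tfrac{1-\varepsilon}{\varepsilon},\qquad \rho:=2\sqrt{\varepsilon(1-\varepsilon)},\qquad \ell:=\ln d,\qquad a:=\ell/K,$$
$$T:=\lceil 8\ell/\ln(1/\rho)\rceil,\qquad \theta:=\ell^{-1/2},\qquad h:=10K^{-1}\sqrt\ell\,\ln\ell .$$
Let $B$ equal $e^{b}$ with probability $\varepsilon$ and $e^{-b}$ otherwise. This is the likelihood ratio of one observation in favour of the wrong spin. We have $\mathbb EB=1$, $\mathbb E\sqrt B=\rho$ and $\mathbb E\ln B=-K$. Note that $\rho^T\le d^{-8}$, and that $T\ge16a$ by Jensen's inequality.

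Let $B^{(k)}$ be a product of $k$ independent copies of $B$. Hoeffding's lemma gives $\mathbb EB^{\pm\theta}\le\exp(\mp\theta K+\theta^2b^2/2)$. Therefore
$$\mathbb E(dB^{(k)})^{\theta}\le C\ell^{-10}\ \ (a+h\le k\le T),\qquad \mathbb E(dB^{(k)})^{-\theta}\le C\ell^{-10}\ \ (0\le k\le a-h).\tag{2.1}$$

We often use $\ln(1+y)\le\min\{\sqrt y,\,y^r/r\}$ for $y\ge 0$ and $0<r\le1$. For laws $\mathsf P\ll\mathsf Q$ and a statistic $A$, let $\Lambda[A]$ be the likelihood ratio of the two laws of $A$, evaluated at $A$. If $A'$ is a function of $A$, then $\mathbb E_{\mathsf P}(\Lambda[A']/\Lambda[A])\le1$, and hence
$$\mathbb E_{\mathsf P}\big(\ln\Lambda[A']-\ln\Lambda[A]\big)^+\le1.\tag{2.2}$$

### 2.2. Unlabelled flips and a random permanent

For $u\in[n+1]$, let $\mu_u$ be the law on $\{0,1\}^n$ of the word $(\mathbf 1\{v\ge u\})_{v\in[n]}$ after each letter is changed independently with probability $\varepsilon$. Thus $\mu_u$ describes the record of a spin that flips at time $u$, and $\mu_{n+1}$ is pure noise. Put $\bar\mu:=\sum_{u\le n}\mu_u$ and $w_z(u):=\mu_u(z)/\bar\mu(z)$ for $u\in[n]$.

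**Definition 2.2 (Unlabelled flips).** Let $p\in(0,1)$ and let $N_1,\dots,N_n$ be independent $\mathrm{Bernoulli}(p)$ variables. Draw $N_u$ words from $\mu_u$ for each origin $u\in[n]$, and let $\Xi_n$ be the resulting multiset. For a multiset $\xi=\{z_1,\dots,z_k\}$, define
$$\operatorname{per}(\xi):=\sum_{u_1,\dots,u_k\in[n]\text{ distinct}}\ \prod_{j=1}^k w_{z_j}(u_j),\qquad \lambda_n(\xi):=e^{pn}(1-p)^{n-k}\operatorname{per}(\xi).$$

If the $N_u$ are $\mathrm{Poisson}(p)$ instead, then $\Xi_n$ is a Poisson process with intensity $p\bar\mu$. Summing over the origins of the words shows that $\lambda_n$ is the density of the Bernoulli model with respect to this Poisson model. Their KL divergence is
$$F_n(p):=\mathbb E\ln\lambda_n(\Xi_n)=n\,\iota(p)+\mathbb E\ln\operatorname{per}(\Xi_n).$$
The function $\iota$ is an increasing bijection of $[0,1]$, and $p^2/2\le\iota(p)\le p^2$.

**Proposition 2.3.** *The limit $\kappa(p):=\lim_nF_n(p)/n$ exists and has the following properties.*

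1. *(Law of large numbers) $n^{-1}\ln\lambda_n(\Xi_n)\to\kappa(p)$ in $L^1$, uniformly in $p\in[\eta,1-\eta]$.*
2. *(Small noise) $\iota(p)-2p\rho/(1-\rho)\le\kappa(p)\le\iota(p)$.*
3. *(Arbitrary noise) $\dfrac{(1-2\varepsilon)^2}{2880}\le\dfrac{\kappa(p)}{\iota(p)}\le\dfrac{8(1-2\varepsilon)^2}{1-p}$.*
4. *(Monotonicity) If $p<p'$, then $0<\kappa(p')-\kappa(p)\le\iota(p')-\iota(p)$.*

*Proof.* The permanent is the probability that independent draws from $w_{z_1},\dots,w_{z_k}$ are distinct. It is at most one, it does not depend on $p$, and it cannot increase when a word is added. Thinning turns both models at $p'$ into the models at $p<p'$. Together with data processing, these facts give
$$0\le F_n(p')-F_n(p)\le n(\iota(p')-\iota(p)).\tag{2.3}$$

We first prove item 1. Cut $[n]$ into intervals of length $m$ and a remainder, and label each word by the interval containing its origin. The log-likelihood ratio of this finer statistic is a sum of $\lfloor n/m\rfloor$ independent copies of $\ln\lambda_m(\Xi_m)$ and a term that is at most $m$. So $F_n\le\lfloor n/m\rfloor F_m+m$, and $F_n/n$ converges to its infimum. By (2.3) the convergence is uniform in $p$.

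For $p\le1-\eta$ the variable $\ln\lambda_m(\Xi_m)$ is bounded by a constant depending on $m$. Hence (2.2) gives
$$\mathbb E\big(n^{-1}\ln\lambda_n(\Xi_n)-\kappa\big)^+\le F_m/m-\kappa+C_m/\sqrt n .$$
The variable in parentheses has non-negative mean, so its $L^1$ norm is at most twice this bound. Let $n\to\infty$ and then $m\to\infty$.

Next we prove item 2. The upper bound holds because $\operatorname{per}\le1$. For the lower bound, keep only the term of the permanent given by the true origins, and use
$$\mathbb E_{\mu_u}[-\ln w_z(u)]\le\sum_{v\ne u}\mathbb E_{\mu_u}\sqrt{\mu_v/\mu_u}=\sum_{v\neq u}\rho^{|u-v|}\le\frac{2\rho}{1-\rho}.$$

We turn to the lower bound in item 3. Let $\hat u(z)$ maximize $\mu_u(z)$ over $u\in[n]$. Under $\mu_u$, each of the sequences $\rho^{-k}\sqrt{\mu_{u\pm k}/\mu_u}$ is a mean-one martingale in $k$. By the maximal inequality, $\mu_u(\hat u\ge u+r)$ and $\mu_u(\hat u\le u-r)$ are at most $\rho^r$.

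Take an interval $I\subseteq[n]$ of length $m=\lceil4/(1-\rho)\rceil$ and put $g_u:=\mu_u(\hat u\in I)$. Then $\sum_{u\in I}(1-g_u)$ and $\sum_{u\notin I}g_u$ are both at most $m/2$. Thus $\sum_ug_u^2\ge m/4$ and $\sum_ug_u\le3m/2$.

Let $M_I$ count the words with $\hat u\in I$, and let $\zeta=p\sum_ug_u$ be its mean. As in [6], we test with the Charlier polynomial $\chi:=((M_I-\zeta)^2-M_I)/\zeta$, which is at least $-2$. In the Bernoulli model, $\mathbb E\chi=-p^2\sum_u g_u^2/\zeta\le-p/6$. In the Poisson model $\chi$ has mean $0$ and variance $2$, so $\ln\mathbb Ee^{-r\chi}\le2r^2$ for $0\le r\le1/2$.

The variational formula for KL divergence with $r=p/24$ shows that the two laws of $M_I$ have divergence at least $p^2/288$. Counts for disjoint intervals are independent in the Poisson model, so $F_n\ge\lfloor n/m\rfloor p^2/288$. Finally, $m\le5/(1-\rho)\le10/(1-2\varepsilon)^2$.

For the upper bound in item 3 we follow the method of [8]. The inequality of Bobkov and Ledoux [1], after tensorization, states that a Poisson process $\xi$ with intensity $\nu$ on a finite set satisfies, for positive $f$,
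$$\operatorname{Ent}(f)\le\sum_z\nu(z)\,\mathbb E\frac{(f(\xi+z)-f(\xi))^2}{f(\xi)}.$$
Apply it to $f=\lambda_n+\delta$ and let $\delta\downarrow0$. This is legitimate since $\lambda_n(\xi)=0$ implies $\lambda_n(\xi+z)=0$. Expanding the permanent along the new word gives
$$\frac{\lambda_n(\xi+z)}{\lambda_n(\xi)}-1=\frac1{1-p}\,\mathbb E\Big[\sum_uw_z(u)(p-N_u)\,\Big|\,\Xi_n=\xi\Big].$$
In the Bernoulli model this has second moment at most $\frac p{1-p}\max_uw_z(u)$. Therefore
$$F_n\le\frac{p^2}{1-p}\sum_z\max_u\mu_u(z)=\frac{p^2}{1-p}\sum_u\mu_u(\hat u=u).$$
The event $\hat u=u$ forces two independent $\pm1$ walks, of lengths $u-1$ and $n-u$ and with up-probability $\varepsilon$, to stay non-positive. An infinite walk does so with probability $1-\varepsilon/(1-\varepsilon)\le2(1-2\varepsilon)$. Hence $\kappa\le4(1-2\varepsilon)^2p^2/(1-p)$.

Finally we prove item 4. By (2.3), only strictness remains. Give each word one of $r$ colours uniformly at random. The colour classes are independent in the Poisson model. Han's inequality [2, Theorem 4.9] states that $\sum_{j}D(\nu'^{(-j)}\|\nu^{(-j)})\le(r-1)D(\nu'\|\nu)$ when $\nu$ is a product of $r$ factors and $(-j)$ deletes factor $j$. It yields $F_n((1-1/r)p')\le(1-1/r)F_n(p')$, an analogue of the thinning inequality in [15]. Take $r$ so large that $p\le(1-1/r)p'$, and use $\kappa(p')>0$. ∎

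**Definition 2.4 (The function $\Psi_\varepsilon$).** Define $\Psi_\varepsilon(\iota(p)):=\kappa(p)$. Extend it continuously to $[0,1]$, and as a constant on $[1,\infty)$.

By item 4, $\Psi_\varepsilon$ is $1$-Lipschitz, and it is strictly increasing on $[0,1]$.

## 3. Comparison of random-scan and Poisson updates with frozen rates

Fix numbers $c_i\in[\eta,1-\eta]$. Put $p_S:=d^{-1}\sum_{i\in S}c_i$ and $p:=p_{[d]}$.

**Definition 3.1 (The frozen models).** At times $u\in[T]$ the sites receive *hits*.

- Under $\mathsf P$ the times are independent. At time $u$ a single site $J_u=i$ is hit with probability $c_i/d$, and no site is hit ($J_u=0$) with probability $1-p$.
- Under $\mathsf Q$ the numbers of hits at the pairs $(i,u)$ are independent $\mathrm{Poisson}(c_i/d)$ variables.

In both models $U_u$ is the set of sites hit by time $u$. The observation $Z^i_u$ is $\mathbf 1\{i\in U_u\}$, changed independently with probability $\varepsilon$. We write $\mathsf E$ for expectation under $\mathsf P$.

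Each time contributes a factor at most $e$ to $d\mathsf P/d\mathsf Q$. The two laws of the hits in $S$ at one time have divergence $\iota(p_S)$. Under $\mathsf Q$ the sites are independent, also given $Z$.

Let $\tau_i$ be the time of the first hit at $i$, with $\tau_i=T+1$ if there is none. Given the hits, the row $Z^i$ has law $\mu_{\tau_i}$. In both models,
$$\Pr(\tau_i=u)=(1-O(T/d))\,c_i/d\le 1/d\quad(u\le T),\qquad\Pr(\tau_i=T+1)=1-O(T/d).\tag{3.1}$$
An expression such as $\mathsf Q(U_T\mid Z)$ denotes the conditional mass function evaluated at the realized values. We also put
$$B^i_{u:v}:=\prod_{r=u}^ve^{b(2Z^i_r-1)},\qquad n_1:=T-\lceil a+h\rceil,\qquad n_2:=T-\lfloor a-h\rfloor .$$

### 3.1. Old hits and young hits

**Lemma 3.2 (Old hits are visible).** *For every $S\subseteq[d]$, we have $\mathsf E[-\ln\mathsf Q(U_{n_1}\cap S\mid Z)]\le Cp_S$.*

*Proof.* It suffices to treat $S=\{i\}$. By (3.1) we may take the expectation under $\mathsf Q$ at the cost of a factor two. With $\omega_u:=\mathsf Q(\tau_i=u)$, it then equals
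$$\sum_z\phi\Big(\sum_{u\le n_1}\omega_u\mu_u(z),\ \sum_{v>n_1}\omega_v\mu_v(z)\Big),\qquad\phi(f,g):=f\ln(1+g/f)+g\ln(1+f/g).$$
The function $\phi$ is subadditive in each argument, and $\phi(f,g)\le f^{1-r}g^r/(r(1-r))$ for $0<r<1$. Split the sum into pairs $(u,v)$. Take $r=1/2$ when $v\le T$, and $r=\theta$ when $v=T+1$. We obtain the bound
$$\frac4d\sum_{u\le n_1<v}\rho^{v-u}+\frac{2}{\theta d}\sum_{u\le n_1}\mathbb E(dB^{(T+1-u)})^\theta,$$
which is at most $C/d$ by (2.1). ∎

**Lemma 3.3 (Young hits are invisible).**

1. *Fix any configuration of hits and a time $u>n_2$. Let $\nu$ be the resulting law of $Z$, and let $\nu^i$ be its law after a hit at $(i,u)$ is added. Then $\|\sum_{i\in S}(c_i/d)(\nu^i-\nu)\|_1\le C\ell^{-5}$ for every $S\subseteq[d]$.*
2. *The ratio $\Lambda':=\mathsf P(Z_{>n_2}\mid U_{n_2})/\mathsf Q(Z_{>n_2}\mid U_{n_2})$ satisfies $\mathsf E|\ln\Lambda'|=o(1)$.*

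*Proof.* Item 1 is a standard truncated second moment argument. The ratio $L_i:=\nu^i/\nu$ depends only on row $i$, so under $\nu$ the $L_i$ are independent with mean one. Under $\nu^i$, the variable $L_i$ is distributed as $1/B^{(k)}$ for some $k\le a-h$. By (2.1),
$$\mathbb E_\nu[L_i;L_i>d]+d^{-1}\mathbb E_\nu[L_i^2;L_i\le d]\le\mathbb E_{\nu^i}(L_i/d)^\theta\le C\ell^{-10}.$$
In $\mathbb E_\nu|\sum_{i\in S}(c_i/d)(L_i-1)|$, split each $L_i$ at level $d$ and centre both parts. The lower parts contribute at most the standard deviation of their sum, which is $O(\ell^{-5})$. The upper parts contribute $O(\ell^{-10})$.

For item 2, condition on the hits up to time $n_2$ and on the number of hits at each later time. In both models the sites of the later hits are then independent with law $c_i/(pd)$. Delete these hits one at a time and apply item 1. Their expected number is at most $T$, so both conditional laws of $Z_{>n_2}$ are within $CT\ell^{-5}$ of the law with no later hits.

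Now $\Lambda'\le e^T$, and $y|\ln y|\le(T+1)|y-1|$ on $[0,e^T]$. Hence $\mathsf E|\ln\Lambda'|\le CT^2\ell^{-5}$. ∎

### 3.2. The ratio of the two posteriors

**Proposition 3.4.** *Uniformly in the numbers $c_i$,*
$$\mathsf E\Big|\ln\frac{\mathsf P(U_T\mid Z)}{\mathsf Q(U_T\mid Z)}-a\,\kappa(p)\Big|=o(\ell).$$

*Proof.* Put $\mathcal L_n:=\ln\Lambda[U_n,Z_{\le n}]$. The log-ratio in the statement equals $\mathcal L_T-\ln\Lambda[Z]$. We first show that
$$\mathsf E|\mathcal L_n-n\kappa(p)|=o(\ell)\qquad(T/2\le n\le T).\tag{3.2}$$
Let $G_n$ be the event that no site is hit twice by time $n$, so that $\mathsf P(G_n^c)\le T^2/d$. For a set $I$ of size $k\le n$, and with words of length $n$,
$$\mathsf P(G_n,U_n=I,Z_{\le n}=z)=(1-p)^{n-k}\operatorname{per}(\{z^i\}_{i\in I})\prod_{i\in I}\frac{c_i}d\bar\mu(z^i)\prod_{i\notin I}\mu_{n+1}(z^i),$$
$$\mathsf Q(U_n=I,Z_{\le n}=z)=(1+O(T^2/d))\,e^{-pn}\prod_{i\in I}\frac{c_i}d\bar\mu(z^i)\prod_{i\notin I}\mu_{n+1}(z^i).$$
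Consequently
$$\mathcal L_n=\ln\lambda_n(\{Z^i_{\le n}\}_{i\in U_n})-\ln\mathsf P(G_n\mid U_n,Z_{\le n})+O(T^2/d).$$
The middle term tends to zero in probability. The multiset in the first term can be coupled to equal $\Xi_n$ on $G_n$. So $(\mathcal L_n-n\kappa(p))/\ell\to0$ in probability, by Proposition 2.3. Uniform integrability follows from $\mathcal L_n\le T$ and $\mathsf P(\mathcal L_n\le-y)\le e^{-y}$. This proves (3.2).

Next we locate $\Lambda[Z]$. Bayes' rule gives $\Lambda[Z]\ge\Lambda[U_{n_1},Z]\,\mathsf Q(U_{n_1}\mid Z)$. The Markov property gives $\ln\Lambda[U_{n_2},Z]=\mathcal L_{n_2}+\ln\Lambda'$. Combining these with (2.2) and Lemmas 3.2 and 3.3, we get
$$\mathsf E(\mathcal L_{n_1}-\ln\Lambda[Z])^+\le C,\qquad\mathsf E(\ln\Lambda[Z]-\mathcal L_{n_2})^+\le C.\tag{3.3}$$
Both $n_1$ and $n_2$ equal $T-a+o(\ell)$. By (3.2), $\ln\Lambda[Z]=(T-a)\kappa(p)+o(\ell)$ in $L^1$. Subtracting this from $\mathcal L_T$ completes the proof. ∎

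## 4. The error of the factored filter

Fix $t\ge2T$ and put $s:=t-T$. We apply Section 3 with
$$c_i:=c_i(X_s),\qquad Z^i_u:=\mathbf 1\{Y^i_{s+u}\ne X^i_s\},\qquad V:=\{i:X^i_t\ne X^i_s\}.$$

### 4.1. One-site estimates

Fix a site and a spin $z$. In one step of the factored filter, the odds $O$ of $-z$ against $z$ become
$$\frac{(1-\alpha')O+\alpha}{1-\alpha+\alpha'O}\,e^{\pm b},\qquad\alpha,\alpha'\in[\eta/d,1/d].\tag{4.1}$$
Here $\alpha,\alpha'$ are the projected flip probabilities, and $e^{\pm b}$ is the likelihood ratio of the new observation. The map is increasing in $O$ and takes values in $[1/(Cd),Cd]$. Let $B_{u:v}$ be the product of the likelihood ratios in steps $u,\dots,v$. After $v\le T$ steps,
$$O_v\le(1+CT/d)\Big(O_0B_{1:v}+\sum_{u\le v}\alpha_uB_{u:v}\Big).\tag{4.2}$$

Let $\check q^{(i)}$ be the result of running (4.1) with $\alpha=\alpha'=1/d$, from the uniform law, through $Y^i_t,Y^i_{t-1},\dots,Y^i_{s+1}$ in this order. Define a product law $\sigma$ by $\sigma^{(i)}\propto q_s^{(i)}\check q^{(i)}$. Let $\Omega^i_r:=q^{(i)}_r(-X^i_r)/q^{(i)}_r(X^i_r)$ be the odds against the true spin.

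**Lemma 4.1 (Filtering and smoothing at one site).** *For $r\ge T$ we have $\mathbb E\sqrt{\Omega^i_r}\le Cd^{-1/2}$. Moreover,*
$$H(X_s\mid Y_{\le t})\le\mathbb E[-\ln\sigma(X_s)]\le C.$$

*Proof.* Let $k\le T-1$ be maximal with $X^i_{r-k}=\dots=X^i_r$. Apply (4.2) from time $r-k$, with $O_0\le Cd$ and $\alpha_u\le1/d$, and take square roots term by term. This gives
$$\mathbb E\big[\sqrt{\Omega^i_r}\mid X\big]\le C(\sqrt d\,\rho^k+d^{-1/2}).$$
Each value $k<T-1$ has probability at most $1/d$, so $\mathbb E\rho^k\le C/d$. This proves the first claim.

Let $\check\Omega^i$ be the odds against $X^i_s$ under $\check q^{(i)}$. The same argument, using the first flip after time $s$, gives $\mathbb E[\sqrt{\check\Omega^i}\mid X_{\le s},Y_{\le s}]\le Cd^{-1/2}$. Hence
$$\mathbb E[-\ln\sigma^{(i)}(X^i_s)]=\mathbb E\ln(1+\Omega^i_s\check\Omega^i)\le\mathbb E\sqrt{\Omega^i_s\check\Omega^i}\le C/d .$$
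Sum over $i$, and note that $\sigma$ is a function of $Y_{\le t}$. ∎

**Lemma 4.2 (Value of the distance to independence).** *We have $\mathbb E|\mathbb I^{q_t}(P)-\iota(p(X_s))|\le Cd^{-1/2}$.*

*Proof.* Put $\hat c_i(x):=\mathbb E_{q_t}[c_i\mid x^i]$, and let $\hat p(x)$ be the average of these numbers. The product chain stays at $x$ with probability $e^{-\hat p(x)+O(1/d)}$. It flips spin $i$ alone with probability $(\hat c_i(x)/d)e^{-\hat p(x)+O(1/d)}$. So the divergence between the two rows at $x$ is
$$\iota(p(x))+O\Big(\frac1d+\frac1d\sum_i|c_i(x)-\hat c_i(x)|\Big).$$
In $L^1(q_t)$, both $c_i$ and $\hat c_i$ lie within $\sum_{j\in\mathcal N(i)\cup\{i\}}q^{(j)}_t(-X^j_t)$ of the constant $c_i(X_t)$. The $j$th summand is at most $\sqrt{\Omega^j_t}$. Conclude with Lemma 4.1 and the bound $|p(X_t)-p(X_s)|\le CT/d$. ∎

**Lemma 4.3 (The factored filter is close to the Poisson posterior).** *We have*
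$$\mathbb E\,|\ln q_t(X_t)-\ln\mathsf Q(U_T=V\mid Z)|=o(1).$$

*Proof.* Both measures are products. Fix a site $i$, and call minus the logarithm of its factor the *loss*. Both losses are at most $CT$, by (4.1) and (3.1). We show that they differ by $o(1/d)$ in $L^1$.

Let $O_v$ be the odds of $-X^i_s$ against $X^i_s$ under $q_{s+v}$. Write $B_{u:v}=B^i_{u:v}$ and
$$R_v=R^i_v:=\frac{c_i}d\sum_{u\le v}B_{u:v}.$$
By (3.1), the $\mathsf Q$-odds of $\{i\in U_T\}$ given $Z$ are $(1+O(T/d))R_T$.

*Step 1: the projected rates.* We have $|d\alpha_u-c_i|\le\sum_{j\in\mathcal N(i)}q^{(j)}_{s+u-1}(-X^j_s)$. Applying (4.2) at the neighbours gives
$$\max_{u\le T}|d\alpha_u-c_i|\le\delta:=\min\Big\{1,\ 2\sum_{j\in\mathcal N(i)}\sum_{v=0}^{T-1}\Big(\Omega^j_sB^j_{1:v}+\frac1d\sum_{u\le v}B^j_{u:v}\Big)\Big\}.$$
Let $\mathcal G$ be generated by the path $X$ and by all the noise except that at site $i$ after time $s$. Then $\delta$ is $\mathcal G$-measurable. If no neighbour of $i$ flips in $(s,t]$, taking square roots gives
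$$\mathbb E[\delta\mid X,Y_{\le s}]\le CT\sum_{j\in\mathcal N(i)}\big(\sqrt{\Omega^j_s}+d^{-1/2}\big).$$
Given the past up to time $s$, a prescribed site flips in $(s,t]$ with probability at most $T/d$. Two prescribed sites both flip with probability at most $T^2/d^2$. By Lemma 4.1,
$$\mathbb E\delta\le CTd^{-1/2},\qquad\mathbb E[\delta;\ i\text{ flips in }(s,t]]\le CT^2d^{-3/2}.\tag{4.3}$$

*Step 2: comparison of the odds.* Let $s+\tau$ be the time of the first flip of $i$ in $(s,t]$, with $\tau=T+1$ if there is none. Since $O_0\le Cd$ and $R_T\ge B_{\tau:T}/(Cd)$, inequality (4.2) gives
$$\ln(O_T/R_T)\le C(\delta+T/d+d^2B_{1:\tau-1}).\tag{4.4}$$
For a lower bound, run the same maps (4.1) from $O'_0=0$. Then $O'_v\le O_v$ by monotonicity, and $O'_v\le CR_v$ by (4.2). The fraction in (4.1) is at least $(1-1/d)(O+\alpha)/(1+O/d)$. Iterating this bound for $O'$ yields, for $1\le v\le T$,
$$\ln(O_v/R_v)\ge-C\Big(\delta+\frac Td\big(1+\max_{u<v}R_u\big)\Big).\tag{4.5}$$

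We now condition on $\mathcal G$. Site $i$ flips more than once with probability at most $T^2/d^2$, so this case is negligible.

*Step 3: no flip.* The loss is $\ln(1+\text{odds})$, and $\mathbb E[R_v\mid\mathcal G]\le T/d$. By Markov's inequality, outside an event of conditional probability $CT^2d^{-3/2}$ we have $\max_vR_v\le\sqrt d$ and $B_{1:T}\le d^{-3}$. Then (4.4) and (4.5) show that the losses differ by at most $C(\delta+Td^{-1/2})R_T$. By (4.3), this case contributes $O(T^3d^{-3/2})$ in total.

*Step 4: one flip.* The loss is $\ln(1+1/\text{odds})$. The likelihood ratios are copies of $B$ before time $\tau$, and copies of $1/B$ from time $\tau$ on. By Markov's inequality, the following hold outside an event of conditional probability $CTd^{-1/4}$:

- $R_v\le\sqrt d$ for all $v<\tau$;
- $B_{v:T}\ge d^{-1/4}$ for all $v\ge\tau$;
- $B_{1:\tau-1}\le d^{-3}$ if $\tau>T/2$, and $B_{\tau:T}\ge d^3$ if $\tau\le T/2$.

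Suppose first that $\max_vR_v\le\sqrt d$. The third property then forces $\tau>T/2$. By (4.4) and (4.5), the log-odds differ by at most $C(\delta+Td^{-1/2})$, and hence so do the losses.

Otherwise let $v\ge\tau$ be the first time with $R_v>\sqrt d$. Then $O_v\ge\sqrt d/C$ by (4.5). We have $R_T\ge R_vB_{v+1:T}\ge d^{1/4}$. Applying (4.2) to the reciprocal odds from time $v$ gives $1/O_T\le2(1/O_v+T/d)\,d^{1/4}$. So both losses are $O(d^{-1/4})$.

By (4.3), the case of one flip contributes $O(T^3d^{-5/4})$ in total. ∎

### 4.2. Reduction to frozen rates and the main theorem

**Lemma 4.4 (Coupling).** *Condition on $X_s$.*

1. *The pair $(V,Z)$ can be coupled with the pair $(U_T,Z)$ under $\mathsf P$ so that they agree outside an event of probability $CT^2/d$. This event is determined by the flips and hits.*
2. *Let $f\ge0$. Suppose that $f(V,Z)$ given the flips, and $f(U_T,Z)$ given the hits, have conditional means at most $CT^2$. Then $\mathbb Ef(V,Z)=\mathsf Ef(U_T,Z)+o(1)$.*
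3. *For $n\in\{n_2,T\}$ and $f(I,z)=-\ln\mathsf Q(U_n=I\mid Z=z)$, the two conditional second moments are at most $CT^4$.*
4. *For every partition $(S_k)$ of $[d]$, we have $\sum_kH_{\mathsf P}(U_T\cap S_k\mid Z)\le\sum_kH(V\cap S_k\mid Z)+o(1)$.*

*Proof.* During the window at most $(\Delta+1)T$ rates differ from their frozen values. So each flip can be matched with a hit, at a site not used before, except with probability $CT/d$ per step. Using the same noise in both models proves item 1, and item 2 follows.

For item 3, $f$ is a sum of one-site terms, each at most $CT$. At most $T$ sites are flipped or hit. The terms of the other sites are conditionally independent, and each is at most $2R^i_T$, which has conditional mean at most $2T/d$. Their sum therefore has second moment $O(T^2)$.

For item 4, let $\nu_k(\cdot\mid z)$ be the law of $V\cap S_k$ given $Z=z$. Let $\gamma_k$ be the law of the subset of $S_k$ that contains each site independently with probability $1/d$. Put
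$$f(I,z):=-\sum_k\ln\big[(1-d^{-2})\,\nu_k(I\cap S_k\mid z)+d^{-2}\gamma_k(I\cap S_k)\big].$$
Let $|I|\le T$. The $k$th term is at most $(2+|I\cap S_k|)\ell+2$. Since $|V|\le T$, we have $\sum_k(1-\nu_k(\emptyset\mid z))\le T$. So all but at most $3T$ blocks satisfy both $I\cap S_k=\emptyset$ and $\nu_k(\emptyset\mid z)\ge1/2$, and together such blocks contribute $O(T)$.

Thus $f\le CT^2$, and item 2 applies. By Gibbs' inequality, the left side of item 4 is at most $\mathsf Ef(U_T,Z)$. Also $\mathbb Ef(V,Z)\le\sum_kH(V\cap S_k\mid Z)+2/d$. ∎

**Theorem 4.5 (The error as a function of the distance to independence).** *Assume the setting of Definition 2.1. As $d\to\infty$,*
$$\mathbb E\Big|\frac{K}{\ln d}\,D(\pi_t\|q_t)-\Psi_\varepsilon\big(\mathbb I^{q_t}(P)\big)\Big|\to0,\qquad\mathbb E\,\|\pi_t-q_t\|_{TV}\to1 .$$
*The convergence is uniform in $t\ge2T$, in the graph, in the rates and in the initial laws.*

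**Remark 4.6 (Marginal and joint errors).** By Lemma 4.1 and Jensen's inequality, $\mathbb E|q_t^{(i)}(+1)-\pi^{(i)}_t(+1)|\le Cd^{-1/2}$. So of the two errors measured in [4], the marginal one tends to $0$ and the joint one tends to $1$. The theorem is asymptotic, and we give no rate. In the experiment of [4] the delay $(\ln d)/K$ is only about $1.6$.

**Remark 4.7 (Infinite temperature is the worst case).** Consider the Ising dynamics in equilibrium. The variables $c_i(X)-\frac12\cosh^{-2}(\beta\sum_{j\in\mathcal N(i)}X^j)$ are centred given the other spins, and they are uncorrelated at non-adjacent sites. Hence $\mathbb E(p(X)-1/2)^+=O(d^{-1/2})$. Since $\kappa$ is increasing, the leading term of the error is largest at $\beta=0$, where the equilibrium law is itself a product.

*Proof of Theorem 4.5.* The Markov property and Bayes' rule give
$$\frac{\pi_t(X_t)}{\mathbb P(V\mid X_s,Z)}=\frac{\mathbb P(X_s\mid Y_{\le t})}{\mathbb P(X_s\mid X_t,Y_{\le t})}.$$
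The logarithm of this ratio has $L^1$ norm at most $2H(X_s\mid Y_{\le t})\le C$. Together with Lemma 4.3, this shows that
$$\ln\frac{\pi_t(X_t)}{q_t(X_t)}=\ln\frac{\mathbb P(V\mid X_s,Z)}{\mathsf Q(U_T=V\mid Z)}+O(1)\quad\text{in }L^1.\tag{4.6}$$

Condition on $X_s$ and use the coupling of Lemma 4.4. If two mass functions are at distance $r$ in $\|\cdot\|_1$, their ratio lies in $[1/2,2]$ outside a set of mass $2r$. Apply this to the laws of the two pairs and to the two laws of $Z$. Outside an event of probability $CT^2/d$, the log-ratio on the right of (4.6) is then within $\ln4$ of the log-ratio in Proposition 3.4.

Both log-ratios have second moments $O(T^4)$. For the denominators this is Lemma 4.4(3). For the numerators it holds because $V$ and $U_T$ take at most $(d+1)^T$ values. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. Proposition 3.4 now gives
$$\mathbb E\Big|\ln\frac{\pi_t(X_t)}{q_t(X_t)}-a\,\kappa(p(X_s))\Big|=o(\ell).\tag{4.7}$$

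By Lemma 4.2 and the Lipschitz property of $\Psi_\varepsilon$, we may replace $\kappa(p(X_s))$ by $\Psi_\varepsilon(\mathbb I^{q_t}(P))$, which is a function of $Y_{\le t}$. Conditioning on $Y_{\le t}$ proves the first claim.

For the second, $1-\mathbb E\|\pi_t-q_t\|_{TV}=\mathbb E\min\{1,q_t(X_t)/\pi_t(X_t)\}$. This tends to zero by (4.7), since $\kappa(p(X_s))\ge\kappa(\eta)>0$. ∎

## 5. Applications to the design of approximate filters

### 5.1. Factorization over blocks

A common way to improve a factored filter is to keep the dependence inside blocks of sites [3, 12]. In the present model this does not change the leading term unless the blocks are macroscopic.

**Theorem 5.1 (Optimality among block approximations).** *Let $(S_k)$ be a deterministic partition of $[d]$, and let $t\ge2T$. Then*
$$0\le\mathbb E\Big[D(\pi_t\|q_t)-\min_{(\nu_k)}D(\pi_t\|\otimes_k\nu_k)\Big]\le\frac{\max_k|S_k|}{d}\,\frac{\ln d}K+C\sqrt{\ln d}\,\ln\ln d,$$
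*where $\nu_k$ ranges over all distributions on $\{-1,+1\}^{S_k}$.*

*Proof.* The minimum is attained at $\nu_k=\pi_t^{(S_k)}$. So the expectation equals
$$\mathbb E[-\ln q_t(X_t)]-\sum_kH(X_t^{(S_k)}\mid Y_{\le t}).$$
Each entropy is at least $H(V\cap S_k\mid X_s,Z)$. By Lemmas 4.3 and 4.4, the expectation is at most $\mathbb E\sum_kD_{S_k}+o(1)$, where
$$D_S:=\mathsf E\ln\frac{\mathsf P(U_T\cap S\mid Z)}{\mathsf Q(U_T\cap S\mid Z)} .$$
It therefore suffices to prove that
$$D_S\le a\,p_S^2+Ch\,p_S.\tag{5.1}$$

Let $A=(A_u)_{u>n_1}$ be the hits in $S$ after time $n_1$. Let $W$ consist of all hits and observations up to time $n_1$, together with the rows $Z^i$ for $i\notin S$. By the chain rule and Lemma 3.2, conditioning both posteriors on $U_{n_1}\cap S$ lowers $D_S$ by at most $Cp_S$. Conditioning further on $W$ does not change the $\mathsf Q$-posterior, so by convexity it can only increase the divergence.

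Given $(W,A)$, the pair $(U_T\cap S,Z)$ has the same law in both models. Under $\mathsf Q$, $A$ is independent of $W$. Data processing gives
$$D_S\le Cp_S+\mathsf E\,D\big(\mathsf P(A\in\cdot\mid W)\,\|\,\mathsf Q(A\in\cdot)\big)=Cp_S+(T-n_1)\,\iota(p_S)+I_{\mathsf P}(A;W),$$
where $I_{\mathsf P}$ denotes mutual information under $\mathsf P$.

The times are independent, so $I_{\mathsf P}(A;W)\le\sum_{u>n_1}I_{\mathsf P}(A_u;W\mid(J_v)_{v\ne u})$. Fix $u$ and $(J_v)_{v\ne u}$. Let $\nu$ and $\nu^i$ be the laws of $W$ when $J_u=0$ and $J_u=i$ respectively. If $J_u\in S$, then $W$ has law $\nu$. If $J_u\notin S$, it has law
$$\nu'=\nu+\frac1{1-p_S}\sum_{i\notin S}\frac{c_i}d(\nu^i-\nu)\ \ge\ \eta\,\nu .$$
The $u$th term is thus at most
$$p_S\,D(\nu\|\nu')\le p_S\sum\frac{(\nu-\nu')^2}{\nu'}\le\frac{p_S}\eta\,\|\nu-\nu'\|_1 .$$
This is always at most $Cp_S$. For $u>n_2$ it is at most $Cp_S\ell^{-5}$, by Lemma 3.3. Since $n_2-n_1\le2h+2$ and $\iota(p_S)\le p_S^2$, we obtain (5.1). ∎

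### 5.2. An improved sampler based on factorization over time

The preceding proofs suggest treating recent flips as independent across times, rather than across sites.

**Definition 5.2 (The time-factored sampler).** Let $r_t$ be the law, given $Y_{\le t}$, of the output of the following procedure.

1. Draw $x$ from the product law $\sigma$ of Section 4.1. Set $c_i=c_i(x)$ and $Z^i_u=\mathbf 1\{Y^i_{s+u}\ne x^i\}$.
2. Draw a set $I$ from the product law $\mathsf Q(U_{n_2}\in\cdot\mid Z)$.
3. Independently for each $u\in\{n_2+1,\dots,T\}$, add at most one site to $I$. Site $i$ is chosen with probability $c_iB^i_{u:T}/(d\,\Sigma_u)$, where $\Sigma_u:=1-p+\sum_i(c_i/d)B^i_{u:T}$.
4. Output $x$ with the spins in $I$ reversed.

The procedure uses only $q_{t-T}$ and the last $T$ observations. Each step takes $O(dT)=O(d\ln d)$ arithmetic operations.

**Theorem 5.3 (Error of the time-factored sampler).** *For all $t\ge2T$,*
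$$\mathbb E\,D(\pi_t\|r_t)\le C\sqrt{\ln d}\,\ln\ln d .$$

*Proof.* Let $\mathsf M(\cdot\mid Z)$ be the law of the final set $I$ when $x=X_s$. Since $r_t(X_t)\ge\sigma(X_s)\,\mathsf M(V\mid Z)$, Lemma 4.1 gives
$$\mathbb ED(\pi_t\|r_t)\le C+\mathbb E[-\ln\mathsf M(V\mid Z)]-H(V\mid X_s,Z).$$
Step 3 adds no site with probability at least $e^{-CT^2}$. Hence $-\ln\mathsf M(I\mid z)\le-\ln\mathsf Q(U_{n_2}=I\mid Z=z)+CT^2$. By Lemma 4.4, with the one-block partition in item 4, it suffices to show that $\mathsf E\ln[\mathsf P(U_T\mid Z)/\mathsf M(U_T\mid Z)]\le Ch$.

Write $J=(J_u)_{u>n_2}$, and let $\mathsf M'(\cdot\mid Z)$ be the law of the choices in step 3. By data processing, the last expectation is at most
$$\mathsf E\ln\frac{\mathsf P(U_{n_2}\mid Z)}{\mathsf Q(U_{n_2}\mid Z)}+\mathsf E\ln\frac{\mathsf P(J\mid U_{n_2},Z)}{\mathsf M'(J\mid Z)}.\tag{5.2}$$

The first term equals $\mathsf E[\mathcal L_{n_2}+\ln\Lambda'-\ln\Lambda[Z]]$. By Lemma 3.3 and (3.3), it is at most $\mathsf E\mathcal L_{n_2}-\mathsf E\mathcal L_{n_1}+C$. Revealing the hits between these two times shows that $\mathsf E\mathcal L_{n_2}-\mathsf E\mathcal L_{n_1}\le(n_2-n_1)\,\iota(p)\le Ch$.

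For the second term, let $L(J)$ be the likelihood of $Z_{>n_2}$ given $(U_{n_2},J)$, divided by its likelihood with no hits after time $n_2$. Let $\bar L$ be the average of $L$ over the prior law of $J$. The ratio in the second term of (5.2) equals
$$\frac{L(J)}{\prod_{u>n_2,\,J_u\ne0}B^{J_u}_{u:T}}\cdot\frac{\prod_{u>n_2}\Sigma_u}{\bar L}.$$
The first factor is $1$ on the event $G_T$ that no site is hit twice, and it is always at most $e^{CT^2}$. Also $\mathsf E\ln\bar L\ge0$, because it is an average of KL divergences. So the second term is at most $\sum_{u>n_2}\mathsf E\ln\Sigma_u+o(1)$.

Condition on the hits, and let $\Sigma'_u$ be $\Sigma_u$ without the terms $i\in U_T$. Then $\Sigma_u'\ge\eta$, and $\Sigma'_u$ has conditional mean at most one. Moreover,
$$\ln\Sigma_u\le\ln\Sigma'_u+\theta^{-1}\sum_{i\in U_T}\big(B^i_{u:T}/(\eta d)\big)^\theta .$$
Each $B^i_{u:T}$ is stochastically dominated by $1/B^{(T+1-u)}$, and $T+1-u\le a-h$. Jensen's inequality and (2.1) give $\mathsf E\ln\Sigma_u\le CT\theta^{-1}\ell^{-10}$. Hence the second term of (5.2) is $o(1)$, which completes the proof. ∎
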